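# On the Computational Limits of Nearly Infallible Scene Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

A scene parser names each of $n$ objects by a node of a semantic hierarchy. It is nearly infallible if, with probability $1-\epsilon$, all $n$ names are right. For every finite hierarchy we determine how much of the optimal information gain a polynomial-time parser can guarantee when it can sample the posterior and is allowed error $c\epsilon$, with $c\ge1$. Up to additive terms of order $c\epsilon$, the answer is an explicit curve computed from the hierarchy for a single object. One algorithm attains the curve for all hierarchies. The matching lower bound assumes $\mathrm{NP}\ne\mathrm{RP}$ and uses the recent Unique Games Theorem. Trees lose almost nothing, whereas one category with two parents can cost nearly half of the information.

## 1. Introduction

This paper is about "nearly infallible scene parsing": naming every object in an image as specifically as possible, in such a way that the description as a whole is almost never wrong.

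For a single object the problem was posed in [1] (see also [5]). A classifier may answer "dog" when it is unsure of the breed, and it should maximize information gain subject to an error rate of $\epsilon$. The solution in [1] scores every node of the hierarchy and tunes one Lagrange multiplier. Detection and image parsing are left there as future work.

Why not reuse that solution? There are two obvious ways to do so. We can run it on each object with error $\epsilon/n$. This is fast, but it can gain almost nothing when almost everything is available (Sec. 5). Or we can run it on the hierarchy of whole descriptions. This is optimal, but that hierarchy has exponentially many nodes. The real question is therefore computational: *how informative can a nearly infallible description be if it must be found in polynomial time?*

Our main observation is that the answer can be read off from the hierarchy for one object. Take a random node, keep the categories that it rarely misses, and name that set by the best node containing it. The information that survives this operation defines a curve $\Gamma_c$. Applying the operation to all objects with one shared random threshold attains the curve, and doing appreciably better is NP-hard.

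The question matters wherever one false statement spoils an output, as in a caption, a medical report or a robot's inventory of a room. It also bears on the design of label sets, since hierarchies such as WordNet are not trees.

Rewards below are additive over objects and scaled to $[0,1]$. Our algorithm samples from the posterior. Our lower bounds assume $\mathrm{NP}\neq\mathrm{RP}$ and rest on the Unique Games Theorem [17], except where we name another hypothesis. The contributions are:

- **An optimal algorithm for every hierarchy.** If the optimum at error $\epsilon$ is $\rho$, our parser has error at most $c\epsilon$ and reward about $\Gamma_c(\rho)$. No polynomial-time method can guarantee more, up to terms of order $c\epsilon$ (Theorems 4.4 and 4.6).
- **A characterization of the hierarchies that lose nothing.** At $c=1$, the loss can be made to vanish with $\epsilon$ exactly when overlapping nodes satisfy an uncrossing inequality (Theorem 4.7). Trees, intervals and their products do.
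- **The price of multiple inheritance.** If each leaf has at most $w$ paths to the root and $c\le w$, a fraction $c/w$ of the optimum is attainable, up to the same terms. This fraction is best possible over such hierarchies (Theorem 4.8).

## 2. Related Work

**Classification using hierarchy.** The trade-off between accuracy and specificity is studied in [1, 5, 8] for hierarchies small enough to enumerate. Our problem is the problem of [1] on the $n$-fold product of a hierarchy, and we keep its Lagrangian strategy. What changes is that maximizing the Lagrange function is itself hard.

**Conformal structured prediction.** Mohri and Hashimoto [15] delete low-scoring claims until a text is likely to be entirely correct. Zhang et al. [19] select nodes of an explicit graph by integer programming. Both guarantee validity, without a polynomial-time guarantee of informativeness.

The closest algorithmic work is by Gollapudi et al. [7]. They seek a small subgraph containing a random route, and obtain error $(1+\kappa)\epsilon$ with size $1+1/\kappa$ times the optimum. Following Charikar [4], they also show that their Lagrangian relaxation is integral. On trees our relaxation and rounding are close to theirs. The main novelty here is the treatment of arbitrary hierarchies with a matching lower bound for each.

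**Convex losses for sets.** Bach [2] uses the Lovász extension to learn prediction sets when size is submodular. Among the non-submodular sizes he leaves for future work is that of the smallest member of a family containing a given set. Our function $g$ below is of that kind.

**Optimal inapproximability.** Convex relaxations are known to be optimal, given the hardness of unique games, for constraint satisfaction of bounded arity [18] and for strict monotone constraints [12]. Our problem has unbounded arity and a global error budget, and its threshold has a formula involving only one object. The reduction adapts the subcube test of Bansal and Khot [3]. Its analysis uses an inequality from [6] and the decoding argument of [10].

## 3. Problem setup

Let $\mathcal Y$ be a set of $K\ge2$ leaves. We identify a node with the set of leaves under it. A *hierarchy* is thus a family $V$ of nonempty subsets of $\mathcal Y$ that includes the singletons and the root $\mathcal Y$. Each node has a reward $r_v\ge0$, scaled so that $\max_v r_v=1$. The main example is the information gain $r_v=\log(K/|v|)/\log K$, for which one unit is $\log_2K$ bits.

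An image $X$ has $n$ *sites*, such as objects, pixels or attributes. Its true *scene* is $Y\in\mathcal Y^n$. A *description* $\mathbf v\in V^n$ is *correct* if $Y_i\in v_i$ for all $i$. We write $\bar r(\mathbf v)=\frac1n\sum_ir_{v_i}$. A *parser* $f$ maps images to descriptions and may be randomized. As in [1], only correct outputs are rewarded:

$$R(f)=\mathbb E\;\bar r(f(X))\,[f(X)\text{ is correct}],\qquad \mathrm{Err}(f)=\Pr(f(X)\text{ is not correct}).$$

**OP1. Nearly infallible scene parsing.**
$$\underset{f}{\text{maximize}}\ \ R(f)\qquad\text{subject to}\ \ \mathrm{Err}(f)\le\epsilon .$$

Let $\mathrm{OPT}$ be its value. We assume that we can draw $X$, and draw $Y$ given $X=x$, at unit cost. The joint distribution is otherwise arbitrary. Sec. 4.7 describes what remains true without the sampler.

We now define the curve. For $S\subseteq\mathcal Y$, let
$$g(S)=\max\{r_v: v\in V,\ S\subseteq v\}.$$
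This is the reward of the best name for $S$, and it does not increase as $S$ grows. For a distribution $z$ on $V$, let
$$r(z)=\sum_vz_vr_v,\qquad d_z(y)=\sum_{v\not\ni y}z_v,\qquad S_z(t)=\{y:d_z(y)\le t\}.$$
For $c\ge1$, let
$$G_c(z)=\int_0^1g\big(S_z(\theta/c)\big)\,d\theta .$$
Call $z$ *anchored* if $d_z(y)=0$ for some leaf $y$. For $\rho\le1$, define
$$\Gamma_c(\rho)=\min\Big\{\sum_x\mu_xG_c(z_x):\ \sum_x\mu_xr(z_x)\ge\rho\Big\},\tag{1}$$
where $(z_x)$ ranges over finite families of anchored distributions and $\mu$ over probability vectors.

Since $|G_c(z)-G_c(z')|\le c\sum_y|d_z(y)-d_{z'}(y)|$, the pairs $(r(z),G_c(z))$ with $z$ anchored form a compact set. Eqn. 1 minimizes over its convex hull. Hence $\Gamma_c$ is convex, non-decreasing and continuous. It depends on neither $n$ nor the data.

## 4. Theoretical Analysis

### 4.1. The relaxed case

We begin with an easier problem, in which each site receives a distribution over nodes. For $\mathbf z=(z_1,\dots,z_n)$ and a scene $y$, let
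$$m(\mathbf z,y)=\max_id_{z_i}(y_i),\qquad b(\mathbf z,y)=\frac1n\sum_i\sum_{v\ni y_i}z_{i,v}\,r_v .$$
Both lie in $[0,1]$. The first is convex in $\mathbf z$ and the second is linear. A *soft parser* $\psi$ maps images to such $\mathbf z$, possibly at random. Put $M(\psi)=\mathbb E\,m(\psi(X),Y)$ and $B(\psi)=\mathbb E\,b(\psi(X),Y)$.

**OP2. Soft scene parsing.**
$$\underset{\psi}{\text{maximize}}\ \ B(\psi)\qquad\text{subject to}\ \ M(\psi)\le\epsilon .$$

**Lemma 4.1.** *The value of OP2 is at least $\mathrm{OPT}$.*

*Proof.* Given a parser $f$, let $\psi_i(x)$ be the law of the $i$-th node of $f(x)$. Fix $x$ and $y$. The probability that a given site is wrong is at most the probability that some site is wrong, so $M(\psi)\le\mathrm{Err}(f)$. The function $b$ rewards a correct site even when other sites are wrong, so $B(\psi)\ge R(f)$. □

### 4.2. Rounding

The *$c$-rounding* of $\psi$ is the following parser. Compute $\mathbf z=\psi(x)$ and draw a single $\theta$ uniformly from $[0,1]$. At each site $i$, output a node of largest reward containing $S_{z_i}(\theta/c)$.

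**Lemma 4.2.** *The $c$-rounding $f$ of any soft parser $\psi$ satisfies*
$$\mathrm{Err}(f)\le cM(\psi),\qquad R(f)\ge\Gamma_c(B(\psi))-cM(\psi).$$

*Proof.* Fix $\mathbf z$ and $y$, and write $m=m(\mathbf z,y)$. If $\theta\ge cm$, then $y_i\in S_{z_i}(\theta/c)$ for all $i$, so the output is correct. This proves the first bound.

Obtain $z_i'$ from $z_i$ by moving the mass of every node that misses $y_i$ to the root. Then $d_{z_i'}\le d_{z_i}$ and $d_{z_i'}(y_i)=0$. So $z_i'$ is anchored, and $S_{z_i'}(t)$ contains both $S_{z_i}(t)$ and $y_i$. The expected reward over $\theta$ is therefore at least
$$\frac1n\sum_i\int_{\min(1,cm)}^1g\big(S_{z_i'}(\theta/c)\big)\,d\theta\ \ge\ \frac1n\sum_i\Big(G_c(z_i')-cm\,g(\{y_i\})\Big).\tag{2}$$
Now $g\le1$, $G_c(z_i')\ge\Gamma_c(r(z_i'))$ and $\frac1n\sum_ir(z_i')\ge b(\mathbf z,y)$. Take expectations and apply Jensen's inequality to the convex non-decreasing function $\Gamma_c$. □

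Because the threshold is shared, the error bound in Lemma 4.2 does not grow with $n$.

### 4.3. Maximizing the Lagrange function

**Lemma 4.3.** *Let $\gamma,\beta\in(0,1)$. With probability $1-\beta$ we can construct a soft parser with $M(\psi)\le\epsilon$ and $B(\psi)\ge\mathrm{OPT}-\gamma$. Constructing and evaluating it take time polynomial in $n,|V|,1/\epsilon,1/\gamma$ and $\log(1/\beta)$.*

*Proof.* Let $\eta=\gamma/6$, and let $\Lambda$ be a grid of spacing at most $\eta$ in $[0,1/\epsilon]$. For $\lambda\in\Lambda$, let $\psi_\lambda(x)$ be the result of averaged projected stochastic supergradient ascent on the concave function
$$\mathbf z\mapsto\mathbb E\,[\,b(\mathbf z,Y)-\lambda m(\mathbf z,Y)\mid X=x\,].$$
The domain has diameter at most $\sqrt{2n}$, and the sampled supergradients have norm at most $(1+\lambda)\sqrt{|V|}$. After $t$ steps the expected suboptimality is at most the product of these two numbers divided by $\sqrt t$ [16]. We take enough steps to make it at most $\eta$. By Lemma 4.1,
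$$B(\psi_\lambda)-\lambda(M(\psi_\lambda)-\epsilon)\ge\mathrm{OPT}-\eta .$$
For an arbitrary multiplier in $[0,1/\epsilon]$, the soft parser of the nearest grid point satisfies the same inequality with $2\eta$. By the minimax theorem, some mixture of the $\psi_\lambda$ has
$$B-(M-\epsilon)_+/\epsilon\ge\mathrm{OPT}-2\eta .$$

Let $\hat\psi$ put all mass on the root, so that $M(\hat\psi)=0$. If the mixture has $M>\epsilon$, use it with probability $\epsilon/M$ and use $\hat\psi$ otherwise. This lowers $B$ by at most $(M-\epsilon)/\epsilon$. In either case we now have $M\le\epsilon$ and $B\ge\mathrm{OPT}-2\eta$. Mixing in $\hat\psi$ with further weight $2\eta$ gives $M\le(1-2\eta)\epsilon$ and $B\ge\mathrm{OPT}-4\eta$.

By Hoeffding's inequality, polynomially many samples estimate $M$ and $B$ for $\hat\psi$ and all the $\psi_\lambda$ to within $\eta\epsilon$, with probability $1-\beta$. By linear programming, choose the mixture with the largest estimated $B$ among those with estimated $M$ at most $(1-\eta)\epsilon$. The mixture of the previous paragraph is feasible. The chosen one therefore has $M\le\epsilon$ and $B\ge\mathrm{OPT}-6\eta$. □

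### 4.4. Complete algorithm

**Algorithm 1.** Nearly infallible scene parsing.

1. Choose a mixture of multipliers as in Lemma 4.3.
2. Given an image, draw from the mixture and compute $\mathbf z$.
3. Draw one threshold $\theta$. At each site, return the best node containing $S_{z_i}(\theta/c)$.

**Theorem 4.4.** *For every hierarchy, every distribution and every $c\ge1$, Algorithm 1 runs in the time given in Lemma 4.3. With probability $1-\beta$ its parser satisfies*
$$\mathrm{Err}(f)\le c\epsilon,\qquad R(f)\ge\Gamma_c(\mathrm{OPT}-\gamma)-c\epsilon .$$

*Proof.* Apply Lemma 4.2 to the soft parser of Lemma 4.3. □

### 4.5. Optimality

Algorithm 1 treats the sites separately once $\theta$ is drawn, so one might expect that a stronger method could exploit a particular hierarchy. We show that none can. We use two known results.

A *unique game* is a bipartite multigraph on $U\cup U'$ with a permutation $\pi_e$ of $[N]$ on each edge. A labeling $\sigma$ satisfies $e=(u,u')$ if $\pi_e(\sigma(u))=\sigma(u')$. The *value* is the largest fraction of edges satisfied by one labeling.

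**Fact A** (conjectured in [9], proved in the preprint [17]). *For every $\zeta>0$ there is $N$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.* By [11], all vertices of $U$ may be assumed to have the same degree.

For $h:\Sigma^N\to[0,1]$, let $I_j^{\le D}(h)$ be the degree-$D$ influence of coordinate $j$ under the uniform measure. It is convex in $h$, it is at most $1$, and its sum over $j$ is at most $D$.

**Fact B** (from [6, Theorem 3.1]). *Let $T$ be a symmetric Markov operator on a finite set $\Sigma$, with all eigenvalues but one of absolute value less than $1$. For each $\eta>0$ there are $\kappa>0$ and $D$, independent of $N$, with the following property. If $h,h':\Sigma^N\to[0,1]$ have means at least $\eta$ and $I_j^{\le D}(h)<\kappa$ for all $j$, then $\mathbb E[h'\cdot T^{\otimes N}h]\ge\kappa$.*

Taking $h'$ to be the indicator of $T^{\otimes N}h<\kappa$ shows that every such $h$ satisfies
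$$\Pr\big(T^{\otimes N}h<\kappa\big)<\eta.\tag{3}$$

Fix an anchored $z$ with rational entries, and fix $c\ge1$ and $\eta\in(0,1)$. Let $t_1<\dots<t_k$ be the values of $d_z$ in $(0,1/c)$, where possibly $k=0$. Put $S_0=S_z(0)$ and $S_\ell=S_z(t_\ell)$. Let $\Delta_\ell=g(S_{\ell-1})-g(S_\ell)\ge0$. Then $\sum_\ell\Delta_\ell\le1$ and $G_c(z)=g(S_k)+c\sum_\ell t_\ell\Delta_\ell$.

Choose rationals $a_\ell\in[\Delta_\ell,\Delta_\ell+\eta/K]$ and let $A=\sum_\ell a_\ell t_\ell$. Since $ct_\ell<1$ and $k\le K$,
$$g(S_k)+cA\le G_c(z)+\eta.\tag{4}$$

**Lemma 4.5.** *Let $\lambda\ge4$ be rational, and let $\zeta$ be small enough in terms of the hierarchy, $z$ and $\eta$. For fixed $N$, there is a polynomial-time map from left-regular unique games to explicitly listed distributions on scenes such that:*

*(a) if the value is at least $1-\zeta$, some description has $\mathrm{Err}(\mathbf v)\le A/\lambda$ and $\bar r(\mathbf v)\ge r(z)-2\eta$;*

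*(b) if the value is at most $\zeta$, every description has $\bar r(\mathbf v)\le g(S_k)+\lambda\,\mathrm{Err}(\mathbf v)+(2K+4)\eta$.*

We will create one family of rare scenes for each set $S_\ell$, with probability $a_\ell/\lambda$. In case (b), being wrong on part of a family then buys reward at rate at most $\lambda$, whichever family is chosen.

*Proof.* **Gadget.** Write $z$ as the uniform distribution on a list $v^1,\dots,v^q$ of nodes, with repetitions. For each leaf $y$, choose a permutation $\tau_y$ of $[q]$ that maps $\{p:y\notin v^p\}$ onto $\{1,\dots,q\,d_z(y)\}$.

Let $F=\lceil2K/\eta\rceil$ and $\Sigma=[q]\times[F]$. Call the two components of a letter its *index* and its *flag*. Two letters are *close* if they have the same index or both have flag $1$. Two words are close if they are close in every coordinate. The map $\tau_y$ acts on a word by permuting each index.

Closeness defines a connected graph on $\Sigma$. Let $L$ be its Laplacian and $T=I-L/|\Sigma|$. This is a symmetric Markov operator that moves only between close letters. Its eigenvalues lie in $[0,1]$, and the eigenvalue $1$ is simple. Take $\kappa\le1$ and $D\ge1$ from Fact B. Choose $J$ with $(1-\kappa)^J\le\eta$, and require
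$$\zeta\le\min\{\eta/(KJ),\ \eta\kappa^2/(4KD)\}.$$

Replace each vertex of $U'$ by $\lceil(KJ)^2/\eta\rceil$ copies, each inheriting all its edges. This preserves the value and left-regularity. Now $KJ$ independent random edges at any $u\in U$ have distinct endpoints with probability at least $1-\eta$.

**Sites.** A site consists of a vertex $u\in U$, a word $\xi\in\Sigma^N$, and edges $e_{y,s}$ at $u$ for $y\in\mathcal Y$ and $s\in[J]$. The number $n$ of sites is polynomial, and $n\ge F$.

**Light scenes.** Fix $y_0\in S_0$. There is one light scene for each triple $(\ell,u',\chi)\in[k]\times U'\times\Sigma^N$. Its label at a site is $y\in S_\ell\setminus S_0$ if some edge $e=e_{y,s}$ ends at $u'$ and $\chi\circ\pi_e$ is close to $\tau_y\xi$. Here $(\chi\circ\pi_e)_j=\chi_{\pi_e(j)}$. If several $y$ qualify, take the first. If none does, the label is $y_0$.

Level $\ell$ has total probability $a_\ell/\lambda$. Within a level, $u'$ is the endpoint of a uniform edge and $\chi$ is uniform.

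**Heavy scenes.** The remaining probability is at least $1/2$, because $\sum_\ell a_\ell\le2$. It goes to scenes whose labels are uniform on $S_0$ and pairwise independent across sites. Polynomially many scenes suffice: identify $S_0$ with $\mathbb Z_{|S_0|}$, and label site $i$ by a uniformly random affine function of the binary digits of $i$.

**Proof of (a).** Let $\sigma$ satisfy a fraction $1-\zeta$ of the edges. Call a site *good* if all its edges are satisfied and the flag of $\xi_{\sigma(u)}$ is not $1$. At a good site output $v^p$, where $p$ is the index of $\xi_{\sigma(u)}$. Elsewhere output the root.

A uniform site is good with probability at least $1-KJ\zeta-1/F\ge1-2\eta$. Given this, $p$ is uniform. Hence $\bar r(\mathbf v)\ge r(z)-2\eta$.

All output nodes contain $S_0$, so the description is correct on heavy scenes. Suppose it is wrong on $(\ell,u',\chi)$. Then some good site has a label $y\in S_\ell\setminus S_0$ with $y\notin v^p$. The edge responsible for this label is satisfied, so $\chi_{\sigma(u')}$ is close to $\tau_y\xi_{\sigma(u)}$. The latter does not have flag $1$. The index of $\chi_{\sigma(u')}$ is therefore
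$$\tau_y(p)\le q\,d_z(y)\le q\,t_\ell .$$
Only a fraction $t_\ell$ of level $\ell$ has such an index. Thus the error is at most $\sum_\ell a_\ell t_\ell/\lambda=A/\lambda$.

**Proof of (b).** Fix a description $\mathbf v$. Suppose first that $S_0\not\subseteq v_i$ at more than $\eta n$ sites. On a heavy scene, the number of wrong sites has mean at least $\eta n/K\ge2$ and variance at most its mean. By Chebyshev's inequality it is positive with probability at least $1/2$. Then $\lambda\,\mathrm{Err}(\mathbf v)\ge1$ and (b) holds. So we may assume that $S_0\subseteq v_i$ at all but $\eta n$ sites.

Let $h_{\ell,u'}(\chi)$ indicate that $\mathbf v$ is correct on $(\ell,u',\chi)$. Let $\delta_\ell$ be the fraction of level $\ell$ on which it is wrong, so that $\sum_\ell a_\ell\delta_\ell\le\lambda\,\mathrm{Err}(\mathbf v)$. For $e=(u,u')$ put $h_{\ell,e}(\xi)=h_{\ell,u'}(\xi\circ\pi_e^{-1})$. Let $h_{\ell,u}$ be the average of $h_{\ell,e}$ over the edges at $u$.

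Call $u$ *marked* if $I_j^{\le D}(h_{\ell,u})\ge\kappa$ for some $\ell$ and $j$, and give it the label $j$. By convexity, at least a fraction $\kappa/2$ of its edges $e=(u,u')$ have $I^{\le D}_{\pi_e(j)}(h_{\ell,u'})\ge\kappa/2$. Each $u'$ has at most $2KD/\kappa$ coordinates with such an influence at some level. Give it one of them at random, if there is any. In expectation this labeling satisfies at least a fraction $\Pr(u\text{ marked})\,\kappa^2/(4KD)$ of the edges. Hence $\Pr(u\text{ marked})\le\eta$.

Now fix $\ell$ and draw a uniform site $i$. Consider the following events.

1. The vertex $u$ is marked, or the $KJ$ endpoints are not distinct. This has probability at most $2\eta$.
2. The mean of $h_{\ell,u}$ is below $\eta$. These means average to $1-\delta_\ell$, and $[\mu<\eta]\le1-\mu+\eta$ for $\mu\in[0,1]$. So this has probability at most $\delta_\ell+\eta$.
3. The vertex $u$ is unmarked and the mean is at least $\eta$, but $T^{\otimes N}h_{\ell,u}(\tau_y\xi)<\kappa$ for some $y$. Each $\tau_y\xi$ is uniform, so by Eqn. 3 this has probability at most $K\eta$.
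4. For some $y$ we have $T^{\otimes N}h_{\ell,u}(\tau_y\xi)\ge\kappa$, but $T^{\otimes N}h_{\ell,e}(\tau_y\xi)=0$ for all $J$ edges $e=e_{y,s}$. At least a fraction $\kappa$ of the edges at $u$ give a positive value. So this has probability at most $K(1-\kappa)^J\le K\eta$.

Suppose none of them occurs, and let $y\in S_\ell\setminus S_0$. Some $e_{y,s}=(u,u')$ gives a positive value. Hence $\mathbf v$ is correct on a scene $(\ell,u',\chi)$ with $\chi\circ\pi_{e_{y,s}}$ close to $\tau_y\xi$. The endpoints are distinct, so this scene has label $y$ at site $i$, and therefore $y\in v_i$. We conclude that
$$\Pr_i\big(S_\ell\setminus S_0\not\subseteq v_i\big)\le\delta_\ell+(2K+3)\eta .$$

If $S_0\subseteq v_i$, let $\ell^*$ be the largest level with $S_{\ell^*}\subseteq v_i$. Then
$$r_{v_i}\le g(S_{\ell^*})=g(S_k)+\sum_\ell\Delta_\ell\,[S_\ell\setminus S_0\not\subseteq v_i].$$
Averaging over sites gives $\bar r(\mathbf v)\le\eta+g(S_k)+\sum_\ell a_\ell\delta_\ell+(2K+3)\eta$, which proves (b). □

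**Theorem 4.6.** *Fix a hierarchy, $c\ge1$, $\rho\in[0,1]$, $\gamma\in(0,1)$ and a rational $\epsilon\in(0,1)$. Consider explicitly listed distributions with $\mathrm{OPT}\ge\rho-\epsilon-\gamma$. Given Fact A, and unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds for each of them, with probability $2/3$, a polynomial-time parser with*
$$\mathrm{Err}(f)\le c\epsilon,\qquad R(f)\ge\Gamma_c(\rho)+4c\epsilon+\gamma .$$

*Proof.* Let $\eta=\gamma/(4K+12)$. By continuity there are rational $\mu_x$ and rational anchored $z_x$ with
$$\sum_x\mu_xr(z_x)\ge\rho-\eta,\qquad\sum_x\mu_xG_c(z_x)\le\Gamma_c(\rho)+\eta .$$
Let $\bar A$ and $\bar g$ be the $\mu$-averages of the quantities $A$ and $g(S_k)$ attached to the $z_x$. Eqn. 4 gives $\bar g+c\bar A\le\Gamma_c(\rho)+2\eta$. Set $\lambda=4+\bar A/\epsilon$.

Given a unique game, let the image be $x$ with probability $\mu_x$. Let its posterior be the distribution of Lemma 4.5 for $z_x$. We use one $q$ for all $x$, so that all images have the same sites.

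If the value is at least $1-\zeta$, part (a) gives a parser with error at most $\bar A/\lambda\le\epsilon$ and reward at least $\rho-3\eta-\epsilon$. So the promise on $\mathrm{OPT}$ holds. If the value is at most $\zeta$, part (b) shows that every deterministic parser has
$$R-\lambda\,\mathrm{Err}\le W:=\bar g+(2K+4)\eta .$$
On the other hand, a parser as in the statement has
$$R-\lambda\,\mathrm{Err}\ge\Gamma_c(\rho)+\gamma-c\bar A\ge\bar g+\gamma-2\eta=W+\gamma/2 .$$

Run the supposed algorithm, and then run its parser once on each image, within their time bounds. This produces a deterministic parser, whose value $R-\lambda\,\mathrm{Err}$ we can compute to any constant accuracy. That value is at most $1$. So for games of value at least $1-\zeta$ it reaches $W+\gamma/4$ with probability at least $\frac23\cdot\frac\gamma4$. For games of value at most $\zeta$ it never exceeds $W$. Repetition and Fact A give $\mathrm{NP}=\mathrm{RP}$. □

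Theorems 4.4 and 4.6 meet as $\epsilon$ and $\gamma$ tend to zero. The constants in their $\epsilon$ terms do not depend on the hierarchy.

### 4.6. Condition for no loss

Call a hierarchy *uncrossable* if all nodes $v,v'$ with $v\cap v'\neq\emptyset$ satisfy
$$r_v+r_{v'}\le g(v\cap v')+g(v\cup v').\tag{5}$$
This can be checked in time polynomial in $|V|$.

**Theorem 4.7.** *If the hierarchy is uncrossable, Algorithm 1 with $c=1$ achieves error at most $\epsilon$ and reward at least $\mathrm{OPT}-\epsilon-\gamma$. If some pair violates Eqn. 5 by $2s>0$, then under the assumptions of Theorem 4.6 no polynomial-time algorithm guarantees error at most $\epsilon$ and reward at least $\mathrm{OPT}-s+5\epsilon+2\gamma$.*

*Proof.* Assume Eqn. 5. Let $S,S'$ share a leaf, and choose nodes $v\supseteq S$ and $v'\supseteq S'$ attaining $g(S)$ and $g(S')$. Since $g$ is non-increasing,
$$g(S)+g(S')\le g(v\cap v')+g(v\cup v')\le g(S\cap S')+g(S\cup S').$$
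So $g$ is supermodular on the sets containing any fixed leaf.

Among random sets with given inclusion probabilities, the expectation of a supermodular function is maximized by thresholding those probabilities at a uniform random level [13]. For anchored $z$ this gives $r(z)\le\sum_vz_vg(v)\le G_1(z)$. Hence $\Gamma_1(\rho)\ge\rho$, and Theorem 4.4 applies.

Conversely, let $z$ be uniform on a violating pair. It is anchored, and $G_1(z)=\frac12g(v\cap v')+\frac12g(v\cup v')=r(z)-s$. Apply Theorem 4.6 with $\rho=r(z)$. □

When uncrossing fails, we can ask how much extra error restores the information. The *width* of a hierarchy is the least $w$ such that the ancestors of each leaf are covered by $w$ chains. It is at most the largest number of paths from a leaf to the root.

**Theorem 4.8.** *For width $w$ and $1\le c\le w$, we have $\Gamma_c(\rho)\ge c\rho/w$. For every $w\ge2$ and $K>w$, there is a hierarchy of width $w$ whose information gain satisfies $\Gamma_c(1-\log w/\log K)\le c/w$ for all such $c$.*

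*Proof.* Let $z$ be anchored, so that its support is covered by $w$ chains. For $s\in(0,1]$, let $Q(s)$ be the largest number such that the nodes with $r_v\ge Q(s)$ have mass at least $s$. Then $Q$ is non-increasing and $\int_0^1Q=r(z)$.

Suppose $wt<s$. Among the nodes of the support with $r_v\ge Q(s)$, those in some one chain have mass greater than $t$. Let $v$ be the largest of them. Every $y\notin v$ has $d_z(y)>t$, so $S_z(t)\subseteq v$ and $g(S_z(t))\ge Q(s)$. Letting $s$ decrease to $wt$ gives $g(S_z(t))\ge Q(wt)$ for almost every $t<1/w$. Therefore
$$G_c(z)\ge\int_0^{c/w}Q(w\theta/c)\,d\theta=\frac cw\,r(z).$$

For the second claim, take the leaves, the root, and the nodes $\{0,\dots,w\}\setminus\{j\}$ for $j=1,\dots,w$. Let $z$ be uniform on these $w$ nodes, so that $r(z)=1-\log w/\log K$. For $\theta<c/w$ we have $S_z(\theta/c)=\{0\}$, where $g=1$. For larger $\theta$ the set contains $\{0,\dots,w\}$, where $g=0$. So $G_c(z)=c/w$. □

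Uncrossable hierarchies still lose $\epsilon$ in Theorem 4.7. Under a stronger hypothesis this loss is necessary, with the right leading constant.

**Proposition 4.9.** *Assume the Small Set Expansion Hypothesis. Fix any hierarchy with information gain, $\epsilon\in(0,1/2)$ and $\gamma>0$. Given a sampler for the scene, it is NP-hard to distinguish $\mathrm{OPT}\ge\epsilon(1-2\epsilon)-\gamma$ from $\mathrm{OPT}\le\gamma$.*

*Proof.* By [14, Lemma 9], the following is NP-hard for every $\delta>0$. Given a bipartite graph with equal sides $P$ and $P'$, distinguish whether it has a biclique occupying a fraction $\frac12-\delta$ of each side, or has none occupying a fraction $\delta$ of each side.

Choose $k$ with $\epsilon\le2^{-k}<2\epsilon$. There is one image, and there are $J$ sites for each $p'\in P'^k$. To draw a scene, draw $p\in P^k$ uniformly. Say that $p$ *meets* $p'$ if $p_jp'_j$ is an edge for some $j$. If so, the sites of $p'$ get a fixed leaf $y_0$. Otherwise they get independent uniform leaves.

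In the first case, output $y_0$ at the sites of those $p'$ that lie entirely in the biclique, and the root elsewhere. This has $\bar r\ge(\frac12-\delta)^k$ and error at most $e=(\frac12+\delta)^k$. Use it with probability $\epsilon/e$, and output only roots otherwise. The resulting lower bound on $\mathrm{OPT}$ tends to $\epsilon(1-2^{-k})>\epsilon(1-2\epsilon)$ as $\delta\to0$.

In the second case, any subsets of $P^k$ and $P'^k$ of density at least $k\delta$ contain a pair that does not meet. Indeed, on each side at least a fraction $\delta$ of first coordinates have a nonempty fiber of density at least $(k-1)\delta$. Two such coordinates are non-adjacent, and we continue by induction.

Now let $\bar r(\mathbf v)>2k\delta$. At least a fraction $k\delta$ of the $p'$ have $k\delta J$ or more sites with non-root nodes. All but a fraction $k\delta$ of the $p$ fail to meet one of these $p'$. So $\mathbf v$ is correct with probability at most $k\delta+(1-1/K)^{k\delta J}$, which is at most $2k\delta$ for a large constant $J$. Hence $\mathrm{OPT}\le2k\delta$. Taking $\delta$ small proves both bounds. □

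### 4.7. Calibration

The sampler was used only to solve OP2. If a pre-trained model outputs a distribution on scenes that is calibrated in the sense of [1], we may take that output as $X$. Theorem 4.4 then holds with $\mathrm{OPT}$ replaced by the optimum over all ways of post-processing the model.

Without calibration, Lemma 4.2 remains valid. Any model with $n|V|$ outputs can be trained on the loss $\lambda m-b$, which is convex in those outputs. Let $\hat M$ and $\hat B$ be its averages on $t$ independent held-out scenes, and let $\eta=\sqrt{\ln(2/\beta)/(2t)}$. By Hoeffding's inequality, with probability $1-\beta$ its $c$-rounding has error at most $c(\hat M+\eta)$ and reward at least $\Gamma_c(\hat B-\eta)-c(\hat M+\eta)$.

## 5. Examples

We report no experiments. The following examples all use information gain.

**Per-object probabilities are not enough.** Take one image, two leaves $0,1$ and $\epsilon\le1/2$. Put each site in a hidden set $I$ independently with probability $\alpha$. The sites outside $I$ share one bit, the sites in $I$ have independent bits, and every bit is $1$ with probability $\epsilon$. Naming the sites outside $I$ as $0$ has error at most $\epsilon$ and reward $(1-\epsilon)(1-\alpha)$ on average over $I$.

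A parser that sees only per-site probabilities cannot depend on $I$. A description with $s$ leaves is correct with average probability at most $(1-\alpha\epsilon)^s$. Such a parser therefore has average reward at most $1/(\alpha\epsilon n)$.

**Trees, intervals and boxes.** Trees are uncrossable because overlapping nodes are nested. So is any family closed under unions and intersections of overlapping members, such as intervals, because $|v\cap v'|\,|v\cup v'|\le|v|\,|v'|$. Eqn. 5 passes to products, since there $g$ in bits is the sum of its values on the projections. A parser may thus hedge on the category and the bounding box of every object together, and still lose only $\epsilon+\gamma$.

**One category with two parents.** Take $K=10{,}000$ and the hierarchy of Theorem 4.8 with $w=2$. As $\epsilon\to0$, there are instances where about $12.3$ bits per object are available. On these instances no polynomial-time parser can guarantee more than about $6.6$ bits at the same error. With twice the error, Algorithm 1 recovers essentially all of them.

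**Unordered detection.** Let the hierarchy be a tree, and let the truth be a multiset of at most $n$ leaves. A list of nodes is correct if its entries can be matched to distinct objects under them. It then earns $\frac1n\sum r_v$.

For each non-root $v$ and each $j\le n$, create a two-leaf site for the claim "at least $j$ objects lie under $v$". Asserting the claim earns $r_v-r_{\mathrm{parent}(v)}$, and the other nodes of the site earn $0$. A correct list yields true claims with the same total reward.

Conversely, given a set of claims, define $n_v$ from the leaves upward. It is the larger of the highest $j$ claimed at $v$ (zero if none) and the sum $s_v$ of $n_{v'}$ over the children of $v$. List $n_v-s_v$ copies of $v$. If the claims are true, this list can be matched from the leaves upward, and its total reward is at least theirs.

Lemma 4.3 and Eqn. 2 do not require the sites to share a hierarchy. Here $\sum_ig(\{y_i\})$ equals the number of objects, which is at most $n$. So unordered detection on a tree is also solvable in polynomial time with error $\epsilon$ and loss $\epsilon+\gamma$.

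## 6. Conclusion and Future work

For every finite hierarchy, the curve $\Gamma_c$ gives the information that a polynomial-time nearly infallible parser can guarantee, up to terms of order $c\epsilon$. A convex loss and one shared threshold attain it. The lower bounds are worst-case statements about scenes with very many sites, and they concern additive rewards and descriptions that must be entirely correct. Natural next steps are the exact dependence on $\epsilon$ for hierarchies that are not uncrossable, and descriptions whose information is not additive, such as relations between objects.
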